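# Importance resampling of arbitrary order in hidden Markov models

Claude

*Autonomous unpublished manuscript*

We consider Monte Carlo evaluation of the bootstrap distribution of the maximum likelihood estimator in a finite-state hidden Markov model. The best tilt in a locally asymptotically normal family reduces the simulation variance by a bounded factor. For smooth observation densities and any $k,\varepsilon>0$, we construct an exactly unbiased importance sampler whose variance per replication is $O(n^{-k})$, uniformly over Borel sets, where $n$ is the bootstrap sample size. A replication takes $O(n^{1+\varepsilon})$ operations and two solutions of likelihood equations. The same construction estimates the whole distribution in total variation. For count data we obtain a weaker result, in which the gain over the optimal tilt is still unbounded.

## 1. Introduction

Hidden Markov models are usually fitted by maximum likelihood. The large-sample theory of the maximum likelihood estimator (MLE) is due to Baum and Petrie [1], Leroux [19] and Bickel *et al.* [2]. When the normal approximation is too crude, one turns to the parametric bootstrap. Each replication then requires the model to be fitted again, so the variance per replication determines what accuracy is affordable.

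Importance resampling was developed for independent data by Johns [18], Do and Hall [9] and Fuh and Hu [12]. For hidden Markov models, Fuh and Hu ([13], Theorem 1) gave a tilt that minimizes the asymptotic variance in a locally asymptotically normal (LAN) family. Fuh, Jia and Kou [14] extended the approach to Markov random walks on general state spaces. In these results the minimal variance has a positive limit. Moreover, [13] treats the MLE as a smooth function of the sample mean. This is not possible in general, because estimates of transition probabilities depend on the order of the observations.

Other changes of measure have been designed for rare events. They give logarithmic efficiency for Markov additive sums (Dupuis and Wang [11], Chan and Lai [5]) and bounded relative error for independent sums (Blanchet *et al.* [4]). For a Gaussian vector of fixed dimension, Li *et al.* [20] obtain a localized estimator whose relative variance is of the order of the noise standard deviation; see also Wang *et al.* [24]. Hasegawa [16] computes bootstrap probabilities deterministically when a characteristic function has a closed form. We know of no unbiased scheme for the distribution of the MLE that attains an arbitrary polynomial rate at nearly linear cost.

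Theorem 1 provides such a scheme. It applies to the MLE itself, studentized or not, and to all Borel sets. For a fixed set, its efficiency relative to the optimal LAN tilt exceeds any prescribed power of $n$, with computing time taken into account. Even a state-dependent exponential tilt cannot in general have variance of smaller order than $n^{-1/2}$ (Proposition 1).

The idea is to average over a small deformation of the data. This replaces an arbitrary indicator of the MLE by what is essentially a smooth function of finitely many likelihood derivatives, and a few weighted paths can integrate such a function very accurately. Several ingredients are borrowed. Smoothing by deformations is familiar from the Malliavin calculus and from Davydov *et al.* [7], and Rotskoff and Vanden-Eijnden [23] average along flows in simulation. To reduce the number of paths we use the local recombination of Litterer and Lyons [21], randomized as in the cube method of Deville and Tillé [8]. We also use shifted lattices [6] and a defensive mixture [17].

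We assume more regularity than [13] does. Our results concern rates: the constants are very large, and we claim no gain at small sample sizes.

Section 2 sets up the problem and gives lower bounds for tilting. Section 3 derives the new scheme, and Section 4 counts its cost. Section 5 treats normal and Poisson models. The Appendix contains the longer proofs.

## 2. The parametric bootstrap

### 2.1. The model and the statistic

Let $\{X_t\}$ be a stationary Markov chain on $\{1,\dots,d\}$ with transition probabilities $p_{ij}(\theta)$ and stationary law $\pi(\theta)$, where $\theta\in\Theta\subset\mathbb R^\kappa$. Given the chain, the observations $Y_t\in\mathbb R^\ell$ are independent with densities $f_{X_t}(\cdot;\theta)$. Write $P^\theta$ for the law of the process and $f^{(n)}(y;\theta)$ for the density of $Y=(Y_1,\dots,Y_n)$.

Let $\theta_0$ be the value fitted to the original data, and put $P=P^{\theta_0}$. As in [13], $\theta_0$ is held fixed while $n\to\infty$. We assume the following.

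(S1) $\Theta$ is compact, $\theta_0$ is an interior point, and the $p_{ij}$ are positive and $C^\infty$ on an open set $O\supset\Theta$.

(S2) Each $f_j(\cdot;\theta)$ is a positive Lebesgue density, and $\log f_j$ is $C^\infty$ on $\mathbb R^\ell\times O$. Uniformly in $\theta$, the function $\log f_j$ and each of its partial derivatives are bounded by polynomials in $|y|$, and $|y|^mf_j(y;\theta)$ is bounded for every $m$.

(S3) No other point of $\Theta$ gives $\{Y_t\}$ the same law as $\theta_0$, and $\mathcal I=\lim n^{-1}\operatorname{var}\nabla_\theta\log f^{(n)}(Y;\theta_0)$ is positive definite.

Let $\hat\theta$ be a measurable maximizer of $f^{(n)}(y;\cdot)$ over $\Theta$, and let $\hat J=-n^{-1}\nabla_\theta^2\log f^{(n)}(y;\hat\theta)$. Our statistic is

$$T(y)=\sqrt n\,\Gamma(\hat\theta,\hat J)(\hat\theta-\theta_0).\tag{2.1}$$

Here $\Gamma(\theta,J)$ is a smooth, invertible $\kappa\times\kappa$ matrix, defined for interior $\theta$ and positive definite $J$. We put $T=0$ when (2.1) is undefined. The identity matrix gives the unstudentized MLE, and $\Gamma=J^{1/2}$ gives the studentized one.

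### 2.2. Importance sampling and the limits of tilting

The target is $u=P\{T\in A\}$, where the Borel set $A$ may depend on $n$. Following Liu [22], call $(Y^\dagger,W)$ *properly weighted* if $W\ge0$ and $\mathrm E[W\varphi(Y^\dagger)]=\mathrm E\varphi(Y)$ for every measurable $\varphi\ge0$. Independent copies give the unbiased estimate

$$\hat u_B=B^{-1}\sum_{b=1}^BW_b\,1\{T(Y_b^\dagger)\in A\}.\tag{2.2}$$

If $Q$ is the law of $Y^\dagger$, then $\mathrm E(W\mid Y^\dagger)=\mathrm dP/\mathrm dQ$. An upper bound on the variance of (2.2) therefore also holds for the usual likelihood ratio estimate under $Q$.

**Proposition 1.** (a) *Suppose that $u$ stays away from $0$ and $1$, and that $P$ is contiguous to $Q$, as it is throughout the LAN family of [13]. Then $\liminf_nB\operatorname{var}(\hat u_B)>0$.*

(b) *Let the $Y_t$ be independent standard normal variables, and consider the event $\{\sum_tY_t>x\sqrt n\}$ for fixed $x$. Let $Q$ have a positive density, and let $Y_n$ be conditionally $N(\mu,1)$ under $Q$, where $\mu$ is any function of the past. If $W=\mathrm dP/\mathrm dQ$, then $B\operatorname{var}(\hat u_B)\ge c_xn^{-1/2}$ for $n\ge2$, where $c_x>0$ depends only on $x$.*

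**Proof.** Let $E$ be the event. By the Cauchy–Schwarz inequality, $\mathrm E(W1_E)^2\ge u^2/Q(E)$. Contiguity keeps $Q(E^c)$ away from zero, which proves (a).

For (b), let $z=x\sqrt n-\sum_{t<n}Y_t$, and let $w$ be the likelihood ratio of the first $n-1$ observations. With $\bar F$ the normal tail function, put $m_1=\bar F(z)$ and $m_2=e^{\mu^2}\bar F(z+\mu)$. Then $u=\mathrm E_Pm_1$ and $m_2>m_1^2$. Since $\mathrm E_Pw^{-1}=1$,

$$B\operatorname{var}(\hat u_B)=\mathrm E_P(wm_2)-u^2\ge(\mathrm E_P\sqrt{m_2})^2-u^2\ge2u\,\mathrm E_P(\sqrt{m_2}-m_1).$$

For $|z|\le1$, we have $m_2\to\infty$ uniformly as $|\mu|\to\infty$. Hence $\sqrt{m_2}-m_1$ has a positive infimum there. Finally, $P\{|z|\le1\}$ is of order $n^{-1/2}$. □

## 3. A resampling scheme of arbitrary order

### 3.1. A deformation of the data

Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ for $|z|\le1/2$ and $0$ for $|z|\ge1$. For an integer $r$ and a radius $b_0$, define the $r\ell\times\kappa$ matrix

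$$v(z)=c_0\,\chi(z/b_0)\,\nabla_z\nabla_\theta\log f^{(r)}(z;\theta_0),\qquad z\in\mathbb R^{r\ell}.$$

Choose $c_0>0$ so that $z\mapsto v(z)s$ has Lipschitz constant at most $1/2$ whenever $|s|\le1$.

Divide a path into blocks of length $r$, the last possibly shorter. Let $\Phi_s$ replace each full block $z$ by $z+v(z)s$. This is a diffeomorphism for $|s|\le1$. At the end $t$ of a block, put

$$L_t(\omega)=\log f^{(t)}(\Phi_sy;\theta)+\log\det\Phi_s'(y),\qquad\omega=(\theta-\theta_0,s),\tag{3.1}$$

where $y=(y_1,\dots,y_t)$. This is the log-likelihood of an enlarged model in which $\Phi_sY$ has law $P^\theta$. The first lemma says that $s$ moves the score in every direction, including those of the transition parameters.

**Lemma 1.** *If $r$, and then $b_0$, are large enough, $n^{-1}\mathrm E\nabla_s\nabla_\theta L_n(0)$ has a nonsingular limit.*

Fix such $r$ and $b_0$, an integer $k\ge1$ and $\varepsilon\in(0,1)$. Set

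$$K=k+1,\qquad q=2K+3,\qquad\nu=(d+1)\binom{2\kappa+q}{q}-1,\qquad\eta=n^{-\varepsilon/\{2(\nu+r\ell+\kappa)\}}.$$

Choose an integer $D>r\ell$ with $\eta^D\le n^{-K-2}$, and let $\rho=n^\gamma$.

Throughout, $C$ and $c$ denote constants that do not depend on $n$, $A$ or $B$. The exponents $c$ do not depend on $\gamma$ either. Only finitely many occur, and we choose $\gamma>0$ last, so small that $\rho^c\le n^{\varepsilon/8}$ for all of them. We assume $n\ge n_0$ for a large constant $n_0$; for smaller $n$, use ordinary resampling. The norm $\|\cdot\|_D$ is the supremum of all derivatives of orders $0,\dots,D$. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$.

In local coordinates, write

$$\mathcal L_y(\vartheta,h)=L_n\big((\vartheta,h)/\sqrt n\big)-L_n(0),\qquad R(y,h)=e^{\mathcal L_y(0,h)},\qquad y[h]=\Phi_{h/\sqrt n}\,y.$$

A change of variables gives

$$\mathrm E[R(Y,h)\varphi(Y[h])]=\mathrm E\varphi(Y),\qquad|h|\le\sqrt n.\tag{3.2}$$

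We shall average (3.2) against $\psi(h)=\rho^\kappa\psi_1(\rho h)$, where $\psi_1$ is a smooth probability density supported in the unit ball.

For a function $L$ of $\omega$, let $\zeta\{L\}$ list its derivatives at $0$ of orders $1,\dots,q$. Those of order one are divided by $\sqrt n$ and the others by $n$. Put $\zeta(y)=\zeta\{L_n\}$.

A path of length $t$ is *regular* if all its observations have norm at most $\rho$ and $|\nabla L_t(0)|\le\rho\sqrt n$. A regular path of length $n$ is *good* if

$$n^{-1}\nabla^2L_n(0)=\begin{pmatrix}-J&M\\M^{\mathrm T}&*\end{pmatrix}\tag{3.3}$$

has norm at most $1/\delta$, and the eigenvalues of $J$ and the singular values of $M$ are at least $\delta$. Here $\delta>0$ is a sufficiently small constant.

To give the statistic a prescribed value $\tau\in\mathcal Q=[-\rho^2,\rho^2]^\kappa$, we solve

$$\nabla_\vartheta\mathcal L_y(\vartheta,h)=0,\qquad\Gamma\big(\theta_0+\vartheta/\sqrt n,\,-\nabla_\vartheta^2\mathcal L_y(\vartheta,h)\big)\vartheta=\tau.\tag{3.4}$$

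**Lemma 2.** (a) *For good $y$ and $\tau\in\mathcal Q$, the system (3.4) has exactly one solution $(\vartheta,h_y(\tau))$ of norm at most $\rho^3$. The map $h_y$ is a diffeomorphism of $\mathcal Q$ onto a set containing the unit ball. Denote its inverse by $\tau_y$, and put*

$$g_y(\tau)=\psi(h_y(\tau))\,R(y,h_y(\tau))\,|\det h_y'(\tau)|.\tag{3.5}$$

(b) *There is a function $G$ such that, for all good $y$ and all $\tau\in\mathcal Q$,*

$$\|g_y\|_D\le\rho^c,\qquad\|G(\tau,\cdot)\|_D\le\rho^c,\qquad|g_y(\tau)-G(\tau,\zeta(y))|\le n^{-K}.$$

(c) *Let $\mathcal B$ be the set of $(y,h)$ for which $y$ is not good or $T(y[h])\ne\tau_y(h)$. Then $\mathrm E[\{1+R(Y,h)^4\}1_{\mathcal B}(Y,h)]$ is negligible, uniformly in $|h|\le1/\rho$.*

### 3.2. A system of weighted paths

By Lemma 2, it remains to integrate smooth functions of $\zeta(Y)$. At the end $t$ of a block, define

$$a_j^t(\omega)=\log\big[P^\theta\{X_{t+1}=j\mid(Y_1,\dots,Y_t)=\Phi_sy\}/\pi_j(\theta)\big].$$

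The *state* $Z_t\in\mathbb R^\nu$ of a path consists of $\zeta\{L_t\}$ and the derivatives of $a^t$ at $0$ of orders $0,\dots,q$. Start from the empty path with weight one, and perform two operations for each block. Paths of weight zero are always discarded.

*Branching.* Let $y$ have weight $w$. Let $f(z\mid y)$ be the conditional density under $P$ of the next block $z\in\mathbb R^m$, where $m\le r\ell$. Shift $\eta\mathbb Z^m$ by a uniform point of $[0,\eta]^m$. Each point $z$ of the shifted lattice gives a child $(y,z)$ of weight

$$w\,\eta^m\chi(z/\rho)f(z\mid y).$$

Draw one more $z$ from the product $f_0$ of $m$ Cauchy densities. This child has weight $w\{1-\chi(z/\rho)\}f(z\mid y)/f_0(z)$.

*Thinning.* Partition $\mathbb R^\nu$ into cubes of side $\eta$, and group the regular children by the cube that contains their state. Let $N_0$ be the dimension of the space of polynomials on $\mathbb R^\nu$ of degree less than $D$. While a group has more than $N_0$ members, take $N_0+1$ of them, with states $Z^i$ and weight vector $\mathbf w$. Find $\mathbf b\ne0$ such that $\sum_ib_ip(Z^i)=0$ for all these polynomials $p$.

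Let $x_+$ and $x_-$ be the largest numbers for which $\mathbf w+x_+\mathbf b\ge0$ and $\mathbf w-x_-\mathbf b\ge0$. Both are finite, because $\sum b_i=0$. Replace $\mathbf w$ by the first vector with probability $x_-/(x_++x_-)$, and otherwise by the second. This move removes a path, preserves the polynomial moments of the group, and preserves each weight in expectation.

The irregular children form one further group. It is treated in the same way with constant polynomials only, so that at most one of them survives.

Let $(y^i,w_i)$ be the resulting paths of length $n$ and their weights, and put $\bar w=\sum_iw_i$.

**Lemma 3.** *We have $1/2\le\bar w\le2$, and $\mathrm E\sum_iw_i\varphi(y^i)=\mathrm E\varphi(Y)$ for all $\varphi\ge0$. There is a random variable $\Delta\in[0,3]$ with $\mathrm E\Delta\le\rho^cn^{-K-1}$ such that, simultaneously for all smooth $G$,*

$$\Big|\sum_iw_iG(\zeta(y^i))-\mathrm EG(\zeta(Y))\Big|\le\Delta\|G\|_D.$$

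### 3.3. The resampling rule

Combining the two constructions gives a random measure $\hat P$ on the sample space:

$$\int\varphi\,\mathrm d\hat P=\sum_iw_i\int\psi(h)R(y^i,h)\varphi(y^i[h])\,\mathrm dh.\tag{3.6}$$

We want to draw from the part of $\hat P$ on which $T\in A$, with a nearly constant weight. For each good $y^i$, Section 4 constructs a piecewise polynomial $\tilde g_i$ satisfying

$$g_{y^i}<\tilde g_i\le g_{y^i}+3n^{-K}\quad\text{on }\mathcal Q.\tag{3.7}$$

Put $U=\sum_{i\text{ good}}w_i\int_{A\cap\mathcal Q}\tilde g_i$. We can now state the main result.

**Theorem 1.** *Assume* (S1)–(S3), *and fix $k\ge1$ and $\varepsilon\in(0,1)$. Given a Borel set $A$, generate each replication independently as follows.*

(i) *Generate the weighted paths, and compute the $\tilde g_i$ and $U$.*

(ii) *With probability $1-n^{-k}$, draw a good $i$ and $\tau\in A\cap\mathcal Q$ from the density $w_i\tilde g_i(\tau)/U$. Put*

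$$h=h_{y^i}(\tau),\qquad W=\frac{U\,g_{y^i}(\tau)}{(1-n^{-k})\,\tilde g_i(\tau)}.$$

*If $U=0$, take any $i$ and put $h=0$, $W=0$.*

(iii) *Otherwise, draw $i$ with probability $w_i/\bar w$ and $h$ from $\psi$. Put $W=0$ if $y^i$ is good and $\tau_{y^i}(h)\in A$. Put $W=n^k\bar wR(y^i,h)$ in all other cases.*

(iv) *Return $Y^\dagger=y^i[h]$ and $W$, and compute $T(Y^\dagger)$.*

*Then $(Y^\dagger,W)$ is properly weighted, so that (2.2) is unbiased, and*

$$\operatorname{var}(\hat u_B)\le Cn^{-k}/B,\tag{3.8}$$

*where $C$ does not depend on $A$. A replication takes at most $Cn^{1+\varepsilon}$ of the operations listed in Section 4, one solution of (3.4) and one computation of the MLE. Moreover, the measure (3.6), which does not depend on $A$, satisfies $\mathrm E\hat P=P$ and*

$$\mathrm E\sup_A\big|\hat P\{T\in A\}-P\{T\in A\}\big|^2\le Cn^{-k}.\tag{3.9}$$

**Proof.** The cost is counted in Section 4. The other assertions are deduced from Lemmas 2 and 3 in Appendix A.1. □

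Suppose that $u$ stays away from $0$ and $1$. By Proposition 1(a), at equal cost the variance of this scheme is $O(n^{\varepsilon-k})$ times that of the optimal LAN tilt. The theorem also covers polynomially rare events: if $u\ge n^{-m}$, the relative variance of one replication is $O(n^{2m-k})$.

## 4. Implementation of the scheme

We work in real arithmetic. Unit cost is charged for elementary operations and for draws from a uniform law or from $\psi_1$. The same charge applies to evaluations of $p_{ij}$, $f_j$, $\Gamma$, $\chi$, $\psi_1$ and their derivatives of bounded order.

The set $A$ enters through three more operations, also charged at unit cost. They are a membership test, integration of a polynomial of bounded degree over the intersection of $A$ with a cube, and a draw from the density proportional to such a polynomial when it is positive. These are tasks in dimension $\kappa$ that do not involve the model. They take the place of the normal integrals over translates of $A$ needed in [13].

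By Lemma 4 in the Appendix, the state of a regular path has norm at most $\rho^c$. Hence at most $\rho^c\eta^{-\nu}$ paths survive a thinning, and each has at most $\rho^c\eta^{-r\ell}$ children. The forward recursion and the chain rule give the state of a child from that of its parent in $O(1)$ operations. Each thinning move costs $O(1)$ and removes a child. Paths are stored by pointers to their parents. Allowing for sorting, the cost of Section 3.2 is at most $Cn\rho^c\eta^{-\nu-r\ell}\log n\le Cn^{1+\varepsilon}$.

To obtain (3.7), divide $\mathcal Q$ into at most $\rho^c\eta^{-\kappa}$ cubes of side at most $\eta$. In each cube, evaluate $g_{y^i}$ to within $n^{-K-1}$ on an equispaced grid of $D^\kappa$ points. Interpolate by a polynomial of degree less than $D$ in each variable. By Lemma 2(b) and Taylor's theorem, the error is at most $C(\rho^c\eta^D+n^{-K-1})\le n^{-K}$. Adding $2n^{-K}$ gives $\tilde g_i$.

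Appendix A.4 solves (3.4) by a contraction with ratio at most $n^{-1/4}$. Each grid value therefore needs a bounded number of iterations, and each iteration costs $O(n)$ by the forward recursion. The total is at most $Cn\rho^c\eta^{-\nu-\kappa}\le Cn^{1+\varepsilon}$.

Only the final draw needs an exact solution of (3.4), for $h$ in step (ii) or for $\tau$ in step (iii). We count it separately, as we do the MLE.

## 5. Two examples

### 5.1. Normal observations

Condition (S2) holds for multivariate normal densities whose means and positive definite covariance matrices are smooth in $\theta$. Subject to (S1) and the usual condition (S3), Theorem 1 thus applies to the MLE in the three-state bivariate model of [13], Section 5.1. The transition matrix, means and covariances may all be unknown. The complement of a square or a disc can be handled in one piece, whereas tilting requires it to be split.

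### 5.2. Poisson observations

Counts cannot be deformed continuously, and we have not proved (3.8) for them. Nevertheless, the weighted paths remove the positive limit of Proposition 1(a). Replace (S2) by the following condition, which holds for the Poisson model of [13], Section 5.2.

(S2′) The $f_j(\cdot;\theta)$ are positive mass functions on a common set $\mathcal Y\subset\mathbb Z^\ell$. They are $C^\infty$ in $\theta$ and satisfy the bounds of (S2) on $\mathcal Y$, with derivatives taken in $\theta$ only.

**Theorem 2.** *Assume* (S1), (S2′) *and* (S3). *Let $A$ be fixed, with nonempty interior and a boundary of Lebesgue measure zero, and put $u_\infty=\lim_nu>0$. Let $n^\varepsilon\le B\le n^k$. For every $\delta_1>0$ there is an unbiased importance sampling estimate $\tilde u_B$ with*

$$\limsup_{n\to\infty}B\operatorname{var}(\tilde u_B)\le\delta_1.$$

*Its expected cost is at most that of $\{2+o(1)\}B/u_\infty$ ordinary replications.*

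The proof is in Appendix A.6.

## Appendix

### A.1. Proof of Theorem 1

Lemma 3 and (3.2) give $\mathrm E\hat P=P$. Given the paths, the substitution $h=h_{y^i}(\tau)$ shows that step (ii) contributes

$$\sum_{i\text{ good}}w_i\int\psi(h)R(y^i,h)\,1\{\tau_{y^i}(h)\in A\}\,\varphi(y^i[h])\,\mathrm dh$$

to the mean of $W\varphi(Y^\dagger)$. Step (iii) contributes the rest of (3.6). Hence the pair is properly weighted.

Define

$$\beta=\sum_iw_i\int\psi(h)\{1+R(y^i,h)^2\}1_{\mathcal B}(y^i,h)\,\mathrm dh.$$

By the Cauchy–Schwarz inequality and Lemmas 2(c) and 3, $\mathrm E\beta^2$ is negligible. Let $\hat g=\sum_{i\text{ good}}w_ig_{y^i}$. The same substitution gives

$$\Big|\hat P\{T\in A\}-\int_{A\cap\mathcal Q}\hat g\Big|\le\beta.$$

The paths that are not good have total weight at most $\beta$. With $\bar g(\tau)=\mathrm EG(\tau,\zeta(Y))$, Lemmas 2(b) and 3 therefore yield

$$\sup_{\mathcal Q}|\hat g-\bar g|\le2n^{-K}+\rho^c(\beta+\Delta).$$

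Together with (3.7), this shows that, for every $A$, both $\hat P\{T\in A\}$ and $U$ lie within

$$\mathcal E=\rho^c(n^{-K}+\beta+\Delta)$$

of the nonrandom number $\int_{A\cap\mathcal Q}\bar g$. Taking expectations, $u$ lies within $\mathrm E\mathcal E$ of the same number. Both $\mathrm E\mathcal E$ and $\mathrm E\mathcal E^2$ are $O(n^{-k})$, since $\Delta^2\le3\Delta$. This proves (3.9), and also shows that $U\le u+\mathcal E+\mathrm E\mathcal E$.

In step (ii), $W\le U/(1-n^{-k})$. In step (iii), $W1\{T\in A\}$ vanishes unless $(y^i,h)\in\mathcal B$. Consequently,

$$\mathrm E[W^21\{T(Y^\dagger)\in A\}]\le\frac{\mathrm E(u+\mathcal E+\mathrm E\mathcal E)^2}{1-n^{-k}}+2n^k\mathrm E\beta\le u^2+Cn^{-k}.$$

This proves (3.8). □

### A.2. Derivatives of the log-likelihood

For a union $I$ of consecutive blocks and $a\in\mathbb R^d$, define

$$L_I(\omega,a)=\log\sum_x\exp\sum_{t\in I}H_t,\qquad H_t=\log p_{x_{t-1}x_t}(\theta)+\log f_{x_t}((\Phi_sy)_t;\theta),$$

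with two modifications. At $t=\min I$, the transition term is replaced by $\log\pi_{x_t}(\theta)+a_{x_t}$. At the last time of each block, the log-Jacobian of that block is added. Then $L_t=L_{[1,t]}(\cdot,0)$, and

$$L_n(\omega)=L_t(\omega)+L_{[t+1,n]}(\omega,a^t(\omega)).\tag{A.1}$$

In this subsection $v$ may be any smooth, compactly supported field satisfying the Lipschitz bound of Section 3.1. The choice $v=0$, $r=1$ gives the original model on arbitrary intervals. Write

$$\Lambda_t=\sum_{t'}\lambda^{|t-t'|}(1+|y_{t'}|)^c.$$

By Jensen's inequality, a fixed power of $\Lambda_t$ is bounded by $C\Lambda_t$ with a larger $c$.

**Lemma 4.** *Let $\partial$ be a partial derivative of positive order in $(\omega,a,y)$. There are $C$, $c$ and $\lambda<1$ for which the following hold, uniformly in $I$, $a$, $y$, $|s|\le1$ and $\theta$ in a compact subset of $O$.*

(a) *$|\partial L_I|\le C\sum_{t\in I}(1+|y_t|)^c$. If $\partial$ involves only $s$, then $|\partial L_I|\le C|I|$.*

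(b) *$|\partial L_I|\le C\Lambda_t$ if $\partial$ involves $y_t$, or if it involves $a$ and $t=\min I$.*

(c) *$|a^t|\le C$ and $|\partial a^t|\le C\Lambda_t$.*

(d) *Let $v=0$, $a=0$ and $t\in I\subset I'$. If $\partial$ is a derivative in $(\theta,y)$ involving $y_t$, then $|\partial L_{I'}-\partial L_I|\le C\lambda^{\operatorname{dist}(t,I^c)}\Lambda_t$.*

**Proof.** We use conditional cumulants, as do Bickel *et al.* [3]. Let $p_*>0$ be a lower bound for the $p_{ij}$. The law on paths $x$ proportional to $\exp\sum H_t$ is Markov. Its transition probabilities have the form $p_{ij}b_j/\sum_lp_{il}b_l$, where $b_j>0$ depends on the time. They are at least $p_*b_j/\sum_lb_l$, so this chain mixes geometrically, uniformly in all the variables.

The derivative $\partial L_I$ is a sum of joint cumulants

$$\operatorname{cum}(\partial_1H_{t_1},\dots,\partial_mH_{t_m})\tag{A.2}$$

under this law. The sum runs over partitions of $\partial$ into $\partial_1,\dots,\partial_m$ and over $t_1,\dots,t_m\in I$.

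Split the times at their largest gap. Making the two groups independent annihilates (A.2), and changes each mixed moment by an amount geometrically small in the gap. Hence, for some $\lambda_0<1$, (A.2) is bounded by

$$C\lambda_0^{\max t_i-\min t_i}\prod_i\max_x|\partial_iH_{t_i}|.\tag{A.3}$$

Each factor is bounded by a polynomial in the observations of the block containing $t_i$. It is bounded by a constant if only $s$ is involved, since $v$ has compact support. Bound the product by the sum of the $m$th powers of its factors. The number of tuples with a given diameter and a given member is polynomial in the diameter, so summation proves (a). In (b), a term vanishes unless some $t_i$ lies in the block of $t$, and summation gives $C\Lambda_t$.

For (c), the predictive probabilities lie in $[p_*,1]$. They are linear combinations of the filtering probabilities, with coefficients $p_{ij}(\theta)$. The filtering probability of state $i$ is the derivative at $\mu=0$ of the log-likelihood obtained by adding $\mu1\{x_t=i\}$ to $H_t$. The argument for (b) therefore bounds its derivatives.

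For (d), consider a transition joining $I$ to $I'\setminus I$. Replace its term $\log p_{ij}$ by $(1-\mu)\log p_{ij}+\mu\log\pi_j$, where $0\le\mu\le1$. The mixing bound persists. Every nonzero term of $\partial_\mu\partial L_{I'}$ involves both time $t$ and the time of this transition. Thus (A.3) bounds this derivative by the right side of (d), with a suitable $\lambda$. Integrate over $\mu$ for each of the at most two such transitions. At $\mu=1$, the log-likelihood is $L_I$ plus terms free of $y_t$. □

**Lemma 5.** *Each of the following events fails with negligible probability.*

(a) *The path $(Y_1,\dots,Y_t)$ is regular at every block end $t\le n$.*

(b) *$|\nabla^2L_n(0)-\mathrm E\nabla^2L_n(0)|\le\rho\sqrt n$.*

(c) *The event $\Omega_n$ that the likelihood has exactly one stationary point in $\{|\theta-\theta_0|<\delta_0\}$, and that this point is its unique maximizer over $\Theta$. Here $\delta_0>0$ is any sufficiently small constant.*

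**Proof.** Generate the process from independent inputs, one for each time. An input consists of a draw from each $f_j$ and a uniform variable that drives the transition. Arrange that, with probability at least $p_*$, the uniform variable selects a state that does not depend on the previous one.

Replacing the input at $t_0$ by an independent copy changes only the observations at times $t_0,\dots,t_0+\sigma$, where $\sigma$ has a geometric tail. Let $F$ be an $\omega$-derivative of $L_t$ at $0$, or the sum $\sum_{t\le n}(1+|Y_t|)^c$. By Lemma 4(b) and the mean value theorem, $F$ changes by at most $C\sum_{t'=t_0}^{t_0+\sigma}\Lambda_{t'}$. Here $\Lambda$ is evaluated at the largest of the candidate observations at each time.

All moments of this change are bounded uniformly in $t_0$ and $n$. So, therefore, are those of the Doob martingale differences of $F$. Burkholder's inequality gives

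$$\mathrm E|F-\mathrm EF|^m\le C_mn^{m/2},\qquad m\ge2.\tag{A.4}$$

Condition (S2) permits differentiation of $\int e^{L_t}\mathrm dy=1$. This gives $\mathrm E\nabla L_t(0)=0$ and $n^{-1}\mathrm E\nabla^2_\theta L_n(0)\to-\mathcal I$. Since $Y_t$ has all moments, (a) and (b) follow from Markov's inequality.

For (c), we may work on the event in (b). By (A.4) and Lemma 4(a), we may also assume that the first three $\theta$-derivatives of the log-likelihood are at most $Cn$ near $\Theta$. The log-likelihood is then strictly concave on a small fixed ball about $\theta_0$.

To exclude the rest of $\Theta$, we use the testing argument of Douc *et al.* [10]. If $\theta\ne\theta_0$, some bounded function of finitely many consecutive observations has different means under $P^\theta$ and $P$. For a stationary chain satisfying Doeblin's condition, averages of a bounded function deviate from their mean by a fixed amount with exponentially small probability [15]. Apply this to consecutive tuples of $(X_t,Y_t)$. We obtain $b>0$ and sets $E_n$ with $P(E_n^c)+P^\theta(E_n)\le Ce^{-2bn}$. Hence

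$$P\{f^{(n)}(Y;\theta)>e^{-bn}f^{(n)}(Y;\theta_0)\}\le P(E_n^c)+e^{bn}P^\theta(E_n)\le Ce^{-bn}.$$

Outside this event, the gradient bound keeps the likelihood below its value at $\theta_0$ throughout a fixed ball about $\theta$. Finitely many such balls cover $\{\theta\in\Theta:|\theta-\theta_0|\ge\delta_0\}$. □

### A.3. Proof of Lemma 1

In the original model, let $S_{I,t}=\nabla_{y_t}\nabla_\theta L_I$ at $\theta_0$. This is an $\ell\times\kappa$ matrix. For each two-sided sequence with $\Lambda_0<\infty$, Lemma 4(d) gives a limit $S_t$ as $I\uparrow\mathbb Z$, and

$$|S_{I,t}-S_t|\le C\lambda^{\operatorname{dist}(t,I^c)}\Lambda_t.\tag{A.5}$$

Under $P$, the sequence $S_t$ is stationary and has all moments. We claim that $M_0=\mathrm ES_0^{\mathrm T}S_0$ is positive definite.

Suppose instead that $S_0e=0$ almost surely for a unit vector $e$. Fix a bounded sequence $y$. For $0<b\le1$, the event $\{|Y_t-y_t|\le b\text{ for }|t|\le m\}$ has positive probability. Given this event, the mean of $\Lambda_0$ is bounded uniformly in $m$ and $b$. Indeed, the remaining observations are independent of the event given the hidden chain.

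By (A.5), the conditional mean of $|S_{[-m,m],0}\,e|$ is at most $C_y\lambda^m$. Let $b\to0$, using continuity of $S_{[-m,m],0}$, and then let $m\to\infty$. We find that $S_0(y)e=0$. By shifting, $S_t(y)e=0$ for all $t$ and all bounded $y$.

Extend an arbitrary $y\in\mathbb R^{n\ell}$ by zeros. Then (A.5) gives

$$|S_{[1,n],t}(y)e|\le C\lambda^{\min(t,n+1-t)}\big(1+\max_{t'}|y_{t'}|\big)^c.$$

Integrate along the segment from $0$ to $Y$. The score in direction $e$ differs from a constant by at most $C(1+\max_{t\le n}|Y_t|)^{c+1}$. Since $Y_t$ has all moments, the variance of this score is $o(n)$. This contradicts (S3) and proves the claim.

Let $v_t$ be the rows of the field that act on $y_t$. Then $\nabla_s\nabla_\theta L_n(0)=\sum_tS_{[1,n],t}^{\mathrm T}v_t$. By (A.5) and stationarity, its mean divided by $n$ converges to $c_0$ times

$$r^{-1}\sum_{t=1}^r\mathrm E\big[S_t^{\mathrm T}S_{[1,r],t}\,\chi((Y_1,\dots,Y_r)/b_0)\big].$$

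As $b_0\to\infty$, this matrix tends to $M_0+O(1/r)$, again by (A.5). It is therefore nonsingular for large $r$ and $b_0$. □

### A.4. Proof of Lemma 2

Write $\xi=(\vartheta,h)$, and write (3.4) as $F(\xi)=(0,\tau)$. For good $y$ and $|\xi|\le\rho^3$, Lemma 4(a) bounds the derivatives of $\mathcal L_y$ of order $j\ge3$ by $\rho^cn^{1-j/2}$. Let $J$ and $M$ be as in (3.3), and put

$$F_0(\xi)=\big(\nabla_\vartheta\mathcal L_y(0)-J\vartheta+Mh,\ \Gamma(\theta_0,J)\vartheta\big).$$

Then $F-F_0$ and its derivatives up to order $D+1$ are $O(\rho^cn^{-1/2})$. The linear part of $F_0$ and its inverse are bounded, and $|F_0(0)|\le\rho$. Hence, for $\tau\in\mathcal Q$, the map

$$\xi\mapsto F_0^{-1}\{(0,\tau)-(F-F_0)(\xi)\}$$

is a contraction of the ball $|\xi|\le\rho^3$. Its ratio is at most $n^{-1/4}$, and its values have norm at most $C\rho^2$. This gives the unique solution. Implicit differentiation bounds the derivatives of the solution up to order $D+1$ by $\rho^c$.

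It also shows that $h_y$ is within $n^{-1/4}$, in $C^1$, of the affine map

$$h^0(\tau)=M^{-1}\{J\Gamma(\theta_0,J)^{-1}\tau-\nabla_\vartheta\mathcal L_y(0)\}.$$

Thus $h_y$ is injective on the convex set $\mathcal Q$, and its Jacobian determinant stays away from zero. For $|h|\le1$, the map $\tau\mapsto(h^0)^{-1}\{h-(h_y-h^0)(\tau)\}$ is a contraction of $\mathcal Q$. Its fixed point satisfies $h_y(\tau)=h$. This proves (a).

On the support of $\psi$, we have $|\mathcal L_y(0,h)|\le C$. Hence $\|g_y\|_D\le\rho^c$.

For an arbitrary vector $\zeta$, define the polynomial

$$\mathcal L^\zeta(\xi)=\sum_{|\alpha|=1}\zeta_\alpha\xi^\alpha+\sum_{2\le|\alpha|\le q}n^{1-|\alpha|/2}\zeta_\alpha\xi^\alpha/\alpha!.$$

Let $\mathcal Z$ be a neighbourhood of $\{\zeta(y):y\text{ good}\}$ of fixed radius, so small that the conditions on (3.3) hold there with $\delta/2$. For $\zeta\in\mathcal Z$, the preceding argument applies to $\mathcal L^\zeta$. Formula (3.5) then defines a function $G_0(\tau,\zeta)$. By implicit differentiation, its derivatives in $\zeta$ up to order $D$ are at most $\rho^c$.

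Multiply $G_0$ by a cutoff in $\zeta$ that has bounded derivatives, is supported in $\mathcal Z$, and equals one at $\zeta(y)$ for all good $y$. Call the result $G$.

For good $y$, Taylor's theorem shows that $\mathcal L_y-\mathcal L^{\zeta(y)}$ and its first three derivatives are at most $\rho^cn^{(1-q)/2}=\rho^cn^{-K-1}$ on the ball. The two versions of $F$ therefore differ by at most $\rho^cn^{-K-1}$ in $C^1$. The contraction estimate and the inverse derivative formula give the same bound for the two solutions and their first derivatives in $\tau$. Substitution in (3.5) proves (b).

For (c), note that $n^{-1}\mathrm E\nabla^2L_n(0)$ is bounded. Its $\theta\theta$ block tends to $-\mathcal I$, and its $\theta s$ block has a nonsingular limit by Lemma 1. For small $\delta$, Lemma 5 therefore shows that $Y$ is good except with negligible probability.

Let $|h|\le1/\rho$. If $y$ is good and $y[h]\in\Omega_n$, the stationary point given by (3.4) is the MLE of $y[h]$. Hence $T(y[h])=\tau_y(h)$. Since $R\ge1/C$ for good $y$, (3.2) gives

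$$P\{Y\text{ good},\ Y[h]\notin\Omega_n\}\le CP(\Omega_n^c).$$

Thus $P\{(Y,h)\in\mathcal B\}$ is negligible, uniformly in $h$.

Finally, the second bound in Lemma 4(a) gives $|8\mathcal L_y(0,h)-\mathcal L_y(0,8h)|\le C$ for every $y$, because the linear terms cancel. It follows that $\mathrm ER(Y,h)^8\le C\,\mathrm ER(Y,8h)=C$. The Cauchy–Schwarz inequality completes the proof. □

### A.5. Proof of Lemma 3

Given a parent $(y,w)$, the weighted measure formed by its children has mean $wf(z\mid y)\,\mathrm dz$. Thinning preserves each weight in expectation. By induction, the system is unbiased at every block end. In particular, the total weight $m_t$ of the irregular paths at time $t$ has negligible mean, uniformly in $t$, by Lemma 5(a).

Let $\varphi$ be supported in a ball of radius $\rho$ in $\mathbb R^m$, where $m\le r\ell<D$. By Poisson summation, for every shift of the lattice,

$$\Big|\eta^m\sum_z\varphi(z)-\int\varphi\Big|\le\sum_{j\in\mathbb Z^m\setminus\{0\}}|\hat\varphi(2\pi j/\eta)|\le C\rho^m\eta^D\|\varphi\|_D.\tag{A.6}$$

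The density $f(z\mid y)$ is a convex combination of products of the $f_j$. By (S2), it and its derivatives decrease faster than any power of $|z|$, uniformly in $y$. Hence the weight of the Cauchy child is always at most $Cwn^{-K-2}$, and so is its mean. Together with (A.6), this shows that branching multiplies the weight of every parent by $1+O(\rho^cn^{-K-2})$. The total weight therefore stays in $[1/2,2]$.

Now let $\|G\|_D\le1$, and define

$$V_t(y)=\mathrm E[G(\zeta(Y))\mid(Y_1,\dots,Y_t)=y].$$

Write a state as $(\zeta',\mathbf a)$, and let $a(\omega)$ be the polynomial whose derivatives at zero are $\mathbf a$. By (A.1), $V_t=\Psi_t(Z_t)$, where $\Psi_n=G(\zeta')$ and, for $t<n$,

$$\Psi_t(\zeta',\mathbf a)=\sum_j\pi_j(\theta_0)e^{a_j(0)}\,\mathrm E\Big[G\big(\zeta'+\zeta\{L_{[t+1,n]}(\cdot,a(\cdot))\}\big)\,\Big|\,X_{t+1}=j\Big].$$

Consider the convex set on which $|a(0)|\le C$ and $|\mathbf a|\le\rho^c$, with $\zeta'$ unrestricted. By Lemma 4(c), it contains the state of every path whose observations have norm at most $\rho$.

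Differentiate the argument of $G$ at least once in $\mathbf a$. Each resulting term is a monomial in $\mathbf a$ times a derivative of $L_{[t+1,n]}$ that involves $a$. By Lemma 4(b), such a term is at most $\rho^c\Lambda_{t+1}$. The conditional moments of $\Lambda_{t+1}$ are uniformly bounded. Therefore, on this convex set,

$$\|\Psi_t\|_D\le\rho^c\qquad\text{uniformly in }t\le n.\tag{A.7}$$

We follow $\sum_iw_iV_t(y^i)$ from $t=0$, where it equals $\mathrm EG(\zeta(Y))$, to $t=n$.

Let $y$ be a regular parent of weight $w$, and let $t'$ be the next block end. By (A.7) and Lemma 4(b),(c), the function

$$z\mapsto\chi(z/\rho)f(z\mid y)V_{t'}(y,z)$$

has norm $\|\cdot\|_D$ at most $\rho^c$. Since $V_t(y)=\int f(z\mid y)V_{t'}(y,z)\,\mathrm dz$, (A.6) and the tail bound show that branching changes the sum by at most $w\rho^cn^{-K-2}$. The irregular parents together change it by at most $3m_t$.

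On the states in a regular thinning group, $\Psi_{t'}$ is within $\rho^c\eta^D$ of a Taylor polynomial of degree less than $D$. Thinning preserves the weighted sum of that polynomial. The regular groups therefore change the sum by at most $\rho^cn^{-K-2}$ in total. The irregular group changes it by at most $2m_{t'}$.

Summing over the blocks, we may take

$$\Delta=\min\Big\{3,\ \rho^cn^{-K-1}+5\sum_tm_t\Big\}.$$

This does not depend on $G$, and its mean satisfies the required bound. □

### A.6. Proof of Theorem 2

Take $v=0$ and $r=1$, and omit $s$. Extend $\log f_j$ to $\mathbb R^\ell$ as $\sum_{z\in\mathcal Y}\chi(y-z)\log f_j(z;\theta)$. This extension has the derivative bounds of (S2). The proof of Lemma 4 does not use normalization, so Lemmas 4 and 5 remain valid, with sums in place of integrals.

In the branching step, give each $z\in\mathcal Y$ with $|z|\le\rho$ the weight $wf(z\mid y)$. Draw one more child from the mass function $f_0$ of a rounded Cauchy vector, and give it the weight $w1\{|z|>\rho\}f(z\mid y)/f_0(z)$, where $f=0$ outside $\mathcal Y$. The proof of Lemma 3 applies, now with no lattice error.

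Let $\varphi$ be bounded and smooth, with bounded derivatives. Then

$$\hat m=\sum_iw_i\varphi(T(y^i))$$

is unbiased for $m_\varphi=\mathrm E\varphi(T)$. Define good paths as before, omitting the condition on $M$. Apply the contraction and Taylor arguments of Appendix A.4 to the single equation $\nabla_\vartheta\mathcal L=0$, and substitute the root in the second expression of (3.4). This gives a function $G$ with $\|G\|_D\le\rho^c$ and

$$|\varphi(T(y))-G(\zeta(y))|\le n^{-K}\qquad\text{for good }y\in\Omega_n.$$

The remaining paths have total weight $\beta\le2$, and $\mathrm E\beta$ is negligible. By Lemma 3,

$$|\hat m-m_\varphi|\le3n^{-K}+\rho^c(\Delta+\beta+\mathrm E\beta).$$

Run the construction with $k+1$ and $\varepsilon/2$ in place of $k$ and $\varepsilon$. Then $\operatorname{var}(\hat m)=O(n^{-k-1})=o(1/B)$. The cost, including the $O(n^{\varepsilon/2})$ computations of the MLE, is that of $o(B)$ ordinary replications.

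By Theorem 1 of [2], $\sqrt n(\hat\theta-\theta_0)$ converges in law to $N(0,\mathcal I^{-1})$. Its regularity conditions follow from ours, and its consistency hypothesis follows from Lemma 5(c). The bounds in the proof of that lemma also give $\hat J\to\mathcal I$ in probability. Hence $T$ converges in law to a nondegenerate normal vector $N$, and $u\to u_\infty=P\{N\in A\}>0$.

Choose $\varphi$ as above, with $0<\inf\varphi\le\varphi\le1$, such that

$$\mathrm E\varphi(N)>u_\infty/2,\qquad\mathrm E\varphi(N)\,\mathrm E[1_A(N)/\varphi(N)]-u_\infty^2<\delta_1.$$

Such a function exists. Both inequalities hold for $b+(1-b)1_A$ when $b>0$ is small. They persist when $1_A$ is closely approximated, in mean under the law of $N$, by a smooth compactly supported function with values in $[0,1]$.

Accept each ordinary resample with probability $\varphi(T)$. The accepted resamples have law $\mathrm dQ=\varphi(T)\,\mathrm dP/m_\varphi$, and each needs on average $1/m_\varphi\le2/u_\infty$ trials for large $n$. Let $T_1,\dots,T_B$ be their statistics, generated independently of $\hat m$, and put

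$$\tilde u_B=\frac{\hat m}{B}\sum_{b=1}^B\frac{1_A(T_b)}{\varphi(T_b)}.$$

By independence, $\mathrm E\tilde u_B=u$ and

$$B\operatorname{var}(\tilde u_B)=m_\varphi\,\mathrm E[1_A(T)/\varphi(T)]-u^2+O(B\operatorname{var}\hat m).$$

Since the boundary of $A$ has measure zero, the right side converges to a limit below $\delta_1$. □
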